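\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}[section]
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
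\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{\bf Exact Optimal Convergence over Decentralized Networks for Penalized Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a network can compute a penalized support vector machine (SVM). The data follow the two-class isotropic Gaussian model, with dimension $p$ proportional to the sample size. Between communication rounds, each node may make $o(p)$ adaptive products with its data matrix, and messages are unrestricted. For every connected network, every node and every fixed number of rounds, we find the smallest limiting distance to the pooled estimator and give an algorithm that attains it. The answer has two regimes. If the hinge loss is smoothed or a ridge term is present, the optimal error decays geometrically, with a factor given by an explicit eigenvalue equation. For the {\it doubly} nonsmooth $\ell_1$-penalized SVM, no such method converges linearly uniformly in the dimension. Its optimal error after $t$ rounds is asymptotic to an explicit constant times $\bar d/t$, where $\bar d$ is the mean distance between nodes.
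\end{abstract}

\section{Introduction}

When training data are held at several sites with no fusion center, the main cost of fitting a classifier is often the number of times that neighboring sites must communicate. Penalized support vector machines (SVMs) are a natural test case. They produce sparse rules, but both the hinge loss and the $\ell_1$ penalty have kinks.

\citet{cqz} identified this {\it double} nonsmoothness as the obstacle to fast decentralized computation, and asked whether $\ell_1$ and elastic-net penalized SVMs admit a linearly convergent method. They convolved the hinge loss with a kernel of bandwidth $h$. For the smoothed problem, they showed that a generalized alternating direction method of multipliers (ADMM) has error $O_p(\gamma^t)$ after $t$ rounds, for some unspecified $\gamma<1$.

The value of $\gamma$ matters. On a fixed dataset the unsmoothed $\ell_1$ problem is a linear program, and first-order methods converge linearly on linear programs \citep{ahll}, with a factor that may approach one as the dimension grows. It is therefore not known whether double nonsmoothness really prevents fast convergence on ordinary data, or how much smoothing helps. We study the following question: {\it on typical high-dimensional data, what is the smallest optimization error attainable after $t$ rounds on a given network?}

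We answer it for the two-class isotropic Gaussian model, when the dimension and the sample size grow proportionally.
\begin{itemize}
\item {\it The exact optimal error.} A recursion with one scalar per node gives the best limiting error in every round. The lower bound allows unlimited messages, arbitrary measurable update rules, and $o(p)$ sequential products with the local data matrix per round. A message passing algorithm attains it.
\item {\it A barrier under double nonsmoothness.} For the $\ell_1$-penalized SVM the optimal error is asymptotic to $C\bar d/t$, with $C$ explicit. The network enters only through its mean distance $\bar d$. Dimension-free linear convergence is thus impossible, even with independent, identically distributed data on a complete network.
\item {\it The optimal linear factor in all other cases.} Either smoothing or a ridge term of size $\lambda_0$ restores linear convergence. We compute the optimal $\gamma$. For compactly supported kernels, $1-\gamma$ is of order $(h+\lambda_0)/\bar d$ as $h+\lambda_0\to0$.
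\end{itemize}
To our knowledge, this is the first exact characterization of the average-case round complexity of a nonquadratic convex learning problem.

\subsection{Related Works}

{\it Upper bounds.} Convolution smoothing was developed for quantile regression by \citet{fgh} and for SVMs by \citet{wzgz}. Recent decentralized work on quantile losses includes \citet{ysz} and \citet{cwlz}. The latter prove linear convergence of a generalized ADMM conditionally on the data, with a factor governed by local smoothness and strong convexity. For sparse least squares, \citet{smsc} obtain linear convergence up to the statistical error. We study convergence to the optimizer itself, as in Theorem 1 of \citet{cqz}.

{\it Lower bounds.} \citet{as} and \citet{scaman} prove worst-case round bounds for specially constructed objectives. For the worst-case matrix-vector complexity of linear separation, see \citet{kos} and the references there. Such bounds do not describe typical data. Average-case optimal rates are known for quadratic objectives \citep{ps}, and \citet{bhsw} prove query lower bounds for linear regression using random matrices.

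{\it Message passing.} The closest results are those of \citet{cmw} and \citet{mw}. They show that Bayes approximate message passing (AMP) is optimal among Lipschitz first-order iterations for estimating a planted signal. Our target is instead the optimizer, which depends on the whole noise matrix. Our methods also need not be Lipschitz, and they operate under network delays.

Several of our tools come from this literature. The algorithm is a variant of AMP \citep{dmm,rangan}, with a martingale structure like that in \citet{montanari}. Decentralized AMP on trees was studied by \citet{takeuchi}. Gaussian conditioning is due to \citet{bolthausen} and \citet{bm11}, and the use of AMP as a proxy for an optimizer to \citet{bm12}. We also use the comparison inequality of \citet{gordon} in the form given by \citet{toh}. The slope $\theta$ below is an analogue of the stability parameter of \citet{at}. The main new step is to run AMP {\it after} an arbitrary competitor, on the same matrix, and to bound the distance from its iterates to the subspaces that the competitor has explored.

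\subsection{Paper Organization and Notations}

Section \ref{sec:method} describes the model and the algorithm, Section \ref{sec:theory} states the results, and Section \ref{sec:conc} concludes. All proofs are in the Supplementary Material that follows.

We write $|\cdot|_1$ and $|\cdot|_2$ for the usual vector norms. For vectors of {\it any} length, $\ip{\bu}{\bv}=\bu\T\bv/p$ and $\|\bu\|^2=\ip{\bu}{\bu}$, and $\dist$ refers to this norm. We write $\bu\approx\bv$ if $\|\bu-\bv\|=o_p(1)$. Scalar functions act on vectors coordinatewise. The largest eigenvalue is $\Lambda_{\max}$, and $C,c_0$ are positive constants that may change between occurrences. ``With high probability'' means with probability tending to one as $p\to\infty$.

\section{Methodology}\label{sec:method}

\subsection{Model Setup}

The network is a connected undirected graph with $m\ge2$ nodes. Let $d_{k\ell}$ be the graph distance, and let $\bar d=m^{-2}\sum_{k,\ell}d_{k\ell}$. Each node holds $n=N/m$ of the observations $(\bx_i,Y_i)\in\R^p\times\{-1,1\}$.

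Let $L_0(w)=(1-w)_+$. For $h\ge0$ let $L_h(w)=\int L_0(w+hz)K(z)\,dz$, where $K$ is a bounded symmetric probability density with a finite first moment. Given $\lambda>0$ and $\lambda_0\ge0$, the pooled estimator is any minimizer
\begin{equation}\label{eq:svm}
\widehat\bbeta\in\arg\min_{\bbeta}\ \frac1p\sum_{i=1}^NL_h(Y_i\bx_i\T\bbeta)+\frac{\lambda_0}{2}|\bbeta|_2^2+\frac{\lambda}{\sqrt p}|\bbeta|_1 .
\end{equation}
After multiplication by $p/N$, this is the objective of \citet{cqz}, without intercept and with tuning parameters $p\lambda_0/N$ and $\sqrt p\lambda/N$.

Let $\bZ_\ell$ be the $n\times p$ matrix whose rows are the vectors $Y_i\bx_i\T/\sqrt p$ at node $\ell$, and let $\bZ$ stack these blocks. Put $\bb=\sqrt p\bbeta$, so that $\|\bb\|=|\bbeta|_2$, and $\widehat\bb=\sqrt p\widehat\bbeta$. The objective becomes
\[
F(\bb)=\frac1p\sum_{i=1}^NL_h\{(\bZ\bb)_i\}+\frac1p\sum_{j=1}^pP(b_j),\qquad P(b)=\lambda|b|+\lambda_0b^2/2 .
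\]

A {\it decentralized method} runs in phases $t=0,1,2,\ldots$, separated by communication rounds. In phase $t$, node $\ell$ does the following.
\begin{enumerate}
\item It computes, one after another, at most $Q$ products of the form $\bZ_\ell\bb$ or $\bZ_\ell\T\bu$, where $Q=o(p)$ is deterministic.
\item It reports an estimate $\bbeta^{(\ell)}_t$.
\item It sends everything it knows to its neighbors.
\end{enumerate}
The vectors $\bb$, $\bu$ and $\bbeta_t^{(\ell)}$ may be arbitrary measurable functions of what the node knows at that moment. Initially every node knows the population distribution, a shared random seed, and the $m$ local sums $\bZ_k\T\one$. Granting these sums shifts time by at most the diameter of the graph.

A local gradient costs two products. The class therefore contains subgradient, gradient tracking and primal-dual methods. It contains the generalized ADMM of \citet{cqz}, whenever its starting values and step lengths are fixed or computed from $o(p)$ products. It also allows inner iterative solvers for local subproblems, sketches of dimension $o(p)$, and the exchange of $o(p)$ raw observations. Some limit on $Q$ is necessary, since $p$ products reveal $\bZ_\ell$.

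\subsection{A Scalar Description of the Pooled Estimator}

Let $\delta>0$ be the limit of $N/p$. Let $M$ be a bounded random variable, which will describe the coordinates of the class mean. Let $G$ and $H$ be standard Gaussian, with $M,G,H$ independent. For $a,c>0$ define
\[
\eta(x)=\frac{\operatorname{sign}(x)(|x|-\lambda)_+}{a+\lambda_0},\qquad
g(v)=\frac{\operatorname{prox}(v)-v}{c},
\]
where $\operatorname{prox}(v)$ minimizes $cL_h(w)+(w-v)^2/2$. The function $g$ decreases from $1$ to $0$ and is $c^{-1}$-Lipschitz. Set
\[
X=\nu M+\tau G,\qquad B=\eta(X),\qquad V=\alpha+\sigma H,\qquad U=g(V).
\]

\begin{lemm}[Fixed Point]\label{lem:fixed}
There are $a,c,\sigma,\tau>0$ and $\alpha,\nu\in\R$ such that
\begin{equation}\label{eq:fixed}
\begin{aligned}
\sigma^2&=\E B^2,&\alpha&=\E(MB),&c&=\E\eta'(X),\\
\tau^2&=\delta\E U^2,&\nu&=\delta\E U,&a&=-\delta\E g'(V).
\end{aligned}
\end{equation}
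\end{lemm}

We fix the solution constructed in the proof. The variable $B$ describes a coordinate of $\widehat\bb$, and $U$ describes the dual weight of an observation.

Two functions measure how uncertainty passes between the primal and dual sides. For $r\in[0,\tau^2]$ and $e\in[0,\sigma^2]$, split
\[
\tau G=(\tau^2-r)^{1/2}G_1+r^{1/2}G_2,\qquad \sigma H=(\sigma^2-e)^{1/2}H_1+e^{1/2}H_2
\]
using independent standard Gaussians, and define
\[
\phi(r)=\E\var(B\mid M,G_1),\qquad\psi(e)=\delta\,\E\var(U\mid H_1),\qquad\Psi=\psi\circ\phi .
\]
Note that $\phi\le\sigma^2$ and $\psi\le\tau^2$.

\begin{lemm}[Slope]\label{lem:slope}
The functions $\phi$ and $\psi$ vanish at zero and are Lipschitz, strictly increasing and strictly concave. With $\kappa=-cg'(V)\in[0,1]$,
\begin{equation}\label{eq:theta}
\theta:=\Psi'(0)=\frac{a}{a+\lambda_0}\cdot\frac{\E\kappa^2}{\E\kappa}\in(0,1].
\end{equation}
Moreover, $\theta=1$ if and only if $h=\lambda_0=0$.
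\end{lemm}

In particular, $\Psi$ is $1$-Lipschitz and $0<\Psi(r)<r$ for $r>0$. Formula \eqref{eq:theta} explains the role of double nonsmoothness. The first factor is one when the penalty is piecewise linear, and the second is one when the loss is.

\subsection{Convoluted Message Passing}

Our algorithm applies convolution smoothing to the two update maps, with bandwidths that shrink over time. Define
\[
\eta_r(x)=\E\eta(x+r^{1/2}G),\qquad g_e(v)=\E g(v+e^{1/2}H).
\]
Node $\ell$ maintains $\bu_\ell\in\R^n$, a message $\by_\ell\in\R^p$ and a deterministic label $r_\ell$.

\medskip\noindent{\bf Algorithm 1} (with $I\ge1$ local steps per phase).
\begin{enumerate}
\item Initialize $\bu_k=(\E U)\one$, $\by_k=\bZ_k\T\bu_k$ and $r_k=\psi(\sigma^2)$ for all $k$.
\item In each phase, node $\ell$ repeats the following $I$ times. From the latest versions of $(\by_k,r_k)$ that it holds, it forms
\begin{equation}\label{eq:b}
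\bar r=\frac1m\sum_kr_k,\qquad e=\phi(\bar r),\qquad\bb=\eta_{\bar r}\Big(\sum_k\by_k\Big).
\end{equation}
It then updates, in this order,
\[
\bu_\ell\leftarrow g_e(\bZ_\ell\bb-c\bu_\ell),\qquad
\by_\ell\leftarrow\bZ_\ell\T\bu_\ell+(a/m)\bb,\qquad r_\ell\leftarrow\psi(e).
\]
\item It evaluates \eqref{eq:b} once more, reports $\bb/\sqrt p$, and forwards its latest versions of the $m$ messages.
\end{enumerate}
The algorithm uses the population distribution only through the law of $M$.

\section{Theoretical Properties}\label{sec:theory}

We work under the following assumptions.
\begin{itemize}
\item[(A1)] The network, the kernel, and the parameters $h\ge0$, $\lambda_0\ge0$ and $\lambda>0$ are fixed, while $p\to\infty$ and $N/p\to\delta\in(0,\infty)$.
\item[(A2)] The observations are independent, and $\bx_i$ given $Y_i$ has law $\mathcal N(Y_i\bmu,\mathbf I_p)$.
\item[(A3)] The deterministic vector $\bM=\sqrt p\bmu$ has uniformly bounded entries, whose empirical distribution converges to the law of $M$.
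\end{itemize}
Assumption (A2) is the simulation model of \citet{cqz}, with uncorrelated covariates and no label flips. In (A3), an atom of $M$ at zero represents sparsity.

Put $r_\ell(t)=\psi(\sigma^2)$ for $t<0$. For $t\ge0$ define
\begin{equation}\label{eq:rec}
e_\ell(t)=\phi\Big\{\frac1m\sum_{k=1}^mr_k(t-d_{k\ell})\Big\},\qquad r_\ell(t)=\psi\{e_\ell(t)\}.
\end{equation}
Since $d_{\ell\ell}=0$, this is an equation of the form $r=\Psi(r/m+s)$. Its right side is a contraction in $r$, so the solution is unique, and it increases with $s$. By induction, $r_\ell(t)$ is positive and nonincreasing in $t$. The largest of the $m$ limits satisfies $r\le\Psi(r)$, so all limits are zero.

Our main theorem identifies $e_\ell(t)$ as the optimal squared error.

\begin{theo}[Exact Optimal Error]\label{thm:main}
Assume (A1)--(A3).
\begin{enumerate}
\item[(i)] For every decentralized method, every node $\ell$ and every fixed $t\ge0$,
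\[
|\bbeta^{(\ell)}_t-\widehat\bbeta|_2^2\ge e_\ell(t)-o_p(1).
\]
\item[(ii)] If $I\to\infty$ sufficiently slowly with $p$, Algorithm 1 satisfies $|\bbeta^{(\ell)}_t-\widehat\bbeta|_2^2=e_\ell(t)+o_p(1)$ for every $\ell$ and every fixed $t\ge0$.
\end{enumerate}
\end{theo}

Thus one method is optimal at all nodes and in all rounds. The next two theorems describe the decay of its error.

\begin{theo}[Optimal Linear Convergence]\label{thm:linear}
Assume (A1)--(A3) and $h+\lambda_0>0$. Let $\gamma\in(0,1)$ be the unique solution of
\begin{equation}\label{eq:gamma}
\Lambda_{\max}\big\{(\gamma^{-2d_{k\ell}})_{k,\ell=1}^m\big\}=m/\theta .
\end{equation}
Then $e_\ell(t)^{1/2}\le C\gamma^t$ and $\lim_{t\to\infty}e_\ell(t)^{1/(2t)}=\gamma$ for every $\ell$.
\end{theo}

Any dimension-free convergence factor, including one for the generalized ADMM, is therefore at least $\gamma$. On a complete network, $\gamma^2=\theta(m-1)/(m-\theta)$. The theorem includes $h=0$, so the elastic-net SVM can be computed at a linear rate without changing its objective.

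\begin{theo}[Double Nonsmoothness]\label{thm:sub}
Assume (A1)--(A3) and $h=\lambda_0=0$. Let $f_X$ and $f_V$ be the densities of $X$ and $V$, and put
\[
\Theta=\frac{\delta\{f_V(1)+f_V(1-c)\}}{ac}+\frac{f_X(\lambda)+f_X(-\lambda)}{a^{1/2}c^{3/2}} .
\]
Then, for every $\ell$,
\[
\lim_{t\to\infty}t\,e_\ell(t)^{1/2}=3\sqrt\pi\,\bar d/\Theta .
\]
Moreover, there is $c_0>0$ such that, for every decentralized method and every fixed $t\ge1$, $F(\sqrt p\bbeta_t^{(\ell)})-\min F\ge c_0t^{-4}$ with high probability.
\end{theo}

For the $\ell_1$-penalized SVM, neither the iterates nor the objective values can converge linearly uniformly in the dimension. The first term of $\Theta$ comes from observations about to enter or leave the margin. The second comes from coefficients about to enter or leave the support.

The last result shows how the two regimes meet.

\begin{coro}\label{cor:h}
Suppose that $K$ is supported on $[-1,1]$. There are $c_0,C>0$, depending only on $\delta$, $\lambda$, $K$ and the law of $M$, such that on every fixed network
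\[
c_0(h+\lambda_0)/\bar d\le1-\gamma\le C(h+\lambda_0)/\bar d
\]
whenever $h+\lambda_0>0$ is sufficiently small.
\end{coro}

With an $\ell_1$ penalty alone, each additional digit of accuracy eventually costs order $\bar d/h$ rounds. The benefits of smoothing and of the ridge term add.

\section{Conclusion}\label{sec:conc}

On isotropic Gaussian data, dimension-free linear convergence is possible exactly when at least one of the two piecewise linear parts of the SVM objective is given curvature. The optimal error in every round follows from two scalar functions and the distances in the network.

Three restrictions remain. First, we let $p\to\infty$ before $t\to\infty$, with $N$ proportional to $p$. Our results concern optimization error, and do not address the number of rounds needed for statistical accuracy in very sparse models. Second, the proofs use isotropic Gaussian covariates. Third, we limit the number of local products and leave messages free. It is open whether the same bound holds when nodes can read all their data but must send short messages.

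\appendix
\bigskip
\begin{center}{\large\bf Supplementary Material}\end{center}

\section{Proofs of Lemmas \ref{lem:fixed} and \ref{lem:slope}}

We use repeatedly that $L_h$ is convex and $1$-Lipschitz, and that $L_0\le L_h\le L_0+Ch$.

\begin{proof}[Proof of Lemma \ref{lem:fixed}]
Minimize $\delta\E L_h(W)+\E P(B)$ over $\sigma\in\R$ and square-integrable $B=B(M,G)$ and $W=W(H)$, subject to
\[
\|B\|_{L^2}\le\sigma,\qquad\sqrt\delta\,\|D\|_{L^2}\le\E(GB),\qquad\text{where }D=W-\E(MB)-\sigma H .
\]
This problem is convex and the origin is feasible. At a feasible point with value at most $\delta L_h(0)$, we have $\E|B|\le C$ and hence $|\E(MB)|\le C$. For any $R>0$,
\[
\E(GB)\le CR+\sigma\|G1_{\{|G|>R\}}\|_{L^2},\qquad
L_h(0)\ge\E(-W)_+\ge\sigma\E H_+-C-\E(GB)/\sqrt\delta .
\]
Taking $R$ large gives $\sigma\le C$, uniformly in $\lambda_0\ge0$ and in bounded $h$. The sublevel set is thus bounded, and a minimizer exists by weak compactness.

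The point $(\sigma,B,W)=(2,G,2H)$ is strictly feasible. So there are multipliers $a_1,\tau\ge0$ for the two constraints. Put $\alpha=\E(MB)$. Stationarity provides a function $U=U(H)$ such that $\delta U$ is a subgradient of $\tau\sqrt\delta\|\cdot\|_{L^2}$ at $D$ and, with $\nu=\delta\E U$,
\begin{equation}\label{eq:kkt}
-U\in\partial L_h(W),\qquad a_1=-\delta\E(HU),\qquad\nu M+\tau G\in\partial P(B)+a_1\partial\|B\|_{L^2}.
\end{equation}

Suppose that $B=0$. Then $W=\sigma H$, and by Jensen's inequality the origin is also a minimizer. At the origin, \eqref{eq:kkt} gives $U=-L_h'(0)\ge1/2$. Hence $\tau>0$, $a_1=0$ and $|\nu M+\tau G|\le\lambda$ almost surely, which is impossible. So $B\ne0$ and $\sigma>0$. If $\tau=0$, then $U=0$ and \eqref{eq:kkt} forces $B=0$. So $\tau>0$.

It follows that $D=cU$ with $c=\sqrt\delta\|D\|_{L^2}/\tau\ge0$. Then $-U\in\partial L_h(V+cU)$, so $U$ is a nonincreasing, nonconstant function of $H$. This gives $a_1>0$, and therefore $\|B\|_{L^2}=\sigma$. With $a=a_1/\sigma$, the last relation in \eqref{eq:kkt} says that $B=\eta(X)$. Complementary slackness gives $c\tau=\E(GB)>0$. Thus $D\ne0$, $\delta\E U^2=\tau^2$ and $U=g(V)$. Gaussian integration by parts turns $c\tau=\E(GB)$ and $a\sigma=-\delta\E(HU)$ into the remaining two equations.
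\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slope}]
Expand $B$ in the orthonormal Hermite polynomials of $G$, with coefficients $B_j(M)$. Then
\[
\phi(r)=\sum_{j\ge1}\E B_j^2\,\{1-(1-r/\tau^2)^j\},\qquad\sum_{j\ge1}j\,\E B_j^2=\tau^2\E\eta'(X)^2 .
\]
Some coefficient with $j\ge2$ is nonzero because $\eta$ is not affine. This proves the claims about $\phi$, with $\phi'(0)=\E\eta'(X)^2=c/(a+\lambda_0)$. The same argument applies to $\psi$. Since $\delta\E\kappa=ac$, we have $\psi'(0)=\delta\E\kappa^2/c^2=(a/c)\E\kappa^2/\E\kappa$, and \eqref{eq:theta} follows.

If $h=0$, then $g(v)=\min\{1,(1-v)_+/c\}$ and $\kappa\in\{0,1\}$. If $h>0$, then $\kappa=cL_h''(W)/\{1+cL_h''(W)\}<1$ almost surely, where $W=V+cU$.
\end{proof}

\section{Adaptive Products with a Gaussian Matrix}

By (A2), $\bZ_\ell=\one\bM\T/p+\bA_\ell$, where the entries of $\bA_1,\ldots,\bA_m$ are independent $\mathcal N(0,1/p)$ variables. Since $\bM$ is deterministic, a product with $\bZ_\ell$ is equivalent to one with $\bA_\ell$.

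Consider any procedure that makes $o(p)$ products in total, in a deterministic order of nodes and sides. Each vector is a function of earlier answers and an independent seed. We call the vector in $\bZ_\ell\bb$ a {\it right query} and the vector in $\bZ_\ell\T\bu$ a {\it left query}. By the Gram--Schmidt process, we may take the right queries at each node to be Euclidean orthonormal, and likewise the left queries. A query in the span of earlier ones is replaced by an arbitrary new direction. Collect the right and left queries of node $\ell$ as the columns of $\bF_\ell$ and $\bE_\ell$.

\begin{lemm}\label{lem:embed}
On an enlarged probability space, one can attach an ``innovation'' to each query, lying in $\R^n$ for a right query and in $\R^p$ for a left query, with the following properties.
\begin{enumerate}
\item[(i)] The innovations are independent standard Gaussian vectors, independent of the seed.
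\item[(ii)] Each answer at node $\ell$ is a function of that node's queries and innovations up to and including the current one.
\item[(iii)] Let $\bH_\ell$ and $\bG_\ell$ collect the right and left innovations of node $\ell$. Put $\HH_\ell=\bH_\ell\bF_\ell\T/\sqrt p$ and $\GG_\ell=\bG_\ell\bE_\ell\T/\sqrt p$. Uniformly over $\bb$ in the range of $\bF_\ell$ and $\bu$ in the range of $\bE_\ell$ with $\|\bb\|,\|\bu\|\le C$,
\begin{equation}\label{eq:embed}
\bZ_\ell\bb\approx\ip{\bM}{\bb}\one+\HH_\ell\bb+\GG_\ell\T\bb,\qquad
\bZ_\ell\T\bu\approx\ip{\one}{\bu}\bM+\GG_\ell\bu+\HH_\ell\T\bu .
\end{equation}
\end{enumerate}
\end{lemm}

\begin{proof}
At any moment, let $\Pi_E$ and $\Pi_F$ project onto the left and right queries made so far at node $\ell$. Define its residual as $\mathbf R=\Pi_E^\perp\bA_\ell\Pi_F^\perp$. We show by induction that, given the past, the $m$ residuals are independent, and each has the law obtained by replacing $\bA_\ell$ with a fresh copy.

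For a new right query $\bff$, the vector $\sqrt p\,\mathbf R\bff$ is standard Gaussian on the range of $\Pi_E^\perp$. It is independent of the new residual $\mathbf R(\mathbf I-\bff\bff\T)$. Adding an independent standard Gaussian vector on the range of $\Pi_E$ defines the innovation $\bh$. The answer is $\bA_\ell\bff=\Pi_E\bA_\ell\bff+\Pi_E^\perp\bh/\sqrt p$, and $\Pi_E\bA_\ell$ is known from earlier answers. Left queries are symmetric. This proves the induction claim, (i) and (ii).

A right query decreases the residual by $\Pi_E^\perp\bh\bff\T/\sqrt p$. A left query $\be$ with innovation $\bg$ decreases it by $\be\bg\T\Pi_F^\perp/\sqrt p$. Summing over all queries gives
\[
\bA_\ell=\HH_\ell+\GG_\ell\T-\bE_\ell\boldsymbol\Gamma\bF_\ell\T/\sqrt p+\mathbf R_{\rm final}.
\]
The entry of $\boldsymbol\Gamma$ for the pair $(\be,\bff)$ is $\be\T\bh$ if $\be$ came first, and $\bff\T\bg$ otherwise. These entries are projections of fresh innovations on earlier orthonormal vectors, so they are independent standard Gaussians. Both dimensions of $\boldsymbol\Gamma$ are $o(p)$, so its spectral norm is $o_p(\sqrt p)$. The final residual annihilates all queries, and (iii) follows.
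\end{proof}

Let $\bG=(\bG_1,\ldots,\bG_m)$. It is a standard Gaussian matrix with $p$ rows and $q=o(p)$ columns. For $\xi\in\R^q$ put $\bx_\xi=\nu\bM+\bG\xi$ and $X_\xi=\nu M+\xi\T\mathbf z$, where $\mathbf z\sim\mathcal N(0,\mathbf I_q)$ is independent of $M$. The next lemma is uniform in $\xi$, so it applies to coefficients that depend on the data.

\begin{lemm}\label{lem:unif}
Fix $\epsilon>0$ and a bound on $|\xi|_2$ and $|\xi'|_2$. For large $p$, each statement below holds simultaneously for all such $\xi,\xi'$ with probability at least $1-\exp(-c_0p)$.
\begin{enumerate}
\item[(a)] For a fixed $f:\R^3\to\R$ with $|f(x)-f(x')|\le C(1+|x|_2+|x'|_2)|x-x'|_2$, the average $p^{-1}\sum_jf(M_j,x_{\xi,j},x_{\xi',j})$ is within $\epsilon$ of $\E f(M,X_\xi,X_{\xi'})$.
\item[(b)] For a fixed Lipschitz $f:\R\to\R$, $|p^{-1}\bG\T f(\bx_\xi)-\E f'(X_\xi)\,\xi|_2\le\epsilon$.
\item[(c)] Let $J$ be a deterministic set of columns. Let $\mathcal S$ be a random subspace, of dimension bounded by a given $o(p)$ sequence, such that $(\mathcal S,\bG_J)$ is independent of $\bG_{J^c}$. If $|\xi|_2=\tau$, then
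\[
\dist^2\{\eta(\bx_\xi),\mathcal S\}\ge\phi(|\xi_{J^c}|_2^2)-\epsilon .
\]
\end{enumerate}
The constant $c_0$ does not depend on $J$ or $\mathcal S$. The same statements hold for $\alpha\one+\bH_\ell\xi$, with the limits multiplied by $\delta/m$. In particular, (c) becomes $m\dist^2\{g(\alpha\one+\bH_\ell\xi),\mathcal S\}\ge\psi(|\xi_{J^c}|_2^2)-\epsilon$ for $|\xi|_2=\sigma$.
\end{lemm}

\begin{proof}
Outside an exponentially unlikely event, the spectral norm of $\bG$ is at most $C\sqrt p$. The average in (a) is then Lipschitz in $(\xi,\xi')$ with a bounded constant. It suffices to check it on a net of fixed mesh, which has $\exp\{o(p)\}$ points. At each point the summands are independent and uniformly sub-exponential, so Bernstein's inequality applies. Their average expectation converges, uniformly in $(\xi,\xi')$, by (A3). This proves (a).

For (b), apply (a) to $\ip{\bG\xi'}{f(\bx_\xi)}$. By Gaussian integration by parts, the limit is $\E f'(X_\xi)\,\xi\T\xi'$. Take the supremum over unit vectors $\xi'$.

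For (c), $\|\eta(\bx_\xi)\|\le C$ on the same event, so its projection on $\mathcal S$ has norm at most $C$. Condition on $(\mathcal S,\bG_J)$ and take a net of pairs $(\xi,\bw)$ with $\bw\in\mathcal S$ and $\|\bw\|\le C$. It again has $\exp\{o(p)\}$ points. For each pair, $\|\eta(\bx_\xi)-\bw\|$ is a $Cp^{-1/2}$-Lipschitz function of $\bG_{J^c}$. It therefore concentrates exponentially around its conditional root mean square. Whatever $\bw$ is, the conditional mean square is at least
\[
\frac1p\sum_j\var\{\eta(x_{\xi,j})\mid\bG_J\}.
\]
This is an average of independent bounded variables, whose mean is $\phi(|\xi_{J^c}|_2^2)+o(1)$ uniformly. Hoeffding's inequality and a union bound prove (c). The proof for $\bH_\ell$ is the same, since $n/p\to\delta/m$.
\end{proof}

For $\bu=(\bu_1,\ldots,\bu_m)$, with each $\bu_k$ in the range of $\bE_k$, write $\GG\bu=\sum_k\GG_k\bu_k$. Then $\GG\bu=\bG\xi$, where $\xi$ stacks the vectors $\bE_k\T\bu_k/\sqrt p$. The map $\bu\mapsto\xi$ carries $\ip{\cdot}{\cdot}$ to the Euclidean inner product. Part (b) therefore says that
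\begin{equation}\label{eq:stein}
\GG_\ell\T f(\nu\bM+\GG\bu)\approx\E f'(\nu M+\|\bu\|G)\,\bu_\ell,\qquad
\HH_\ell\T f(\alpha\one+\HH_\ell\bb)\approx\frac\delta m\E f'(\alpha+\|\bb\|H)\,\bb ,
\end{equation}
for $\bb$ in the range of $\bF_\ell$. The spectral norms of $\GG$ and $\HH_\ell$ are bounded with high probability.

\section{Algorithm 1 and the Pooled Estimator}

In this section Algorithm 1 is run with fixed $I$ for a fixed number of phases, as part of a procedure covered by Lemma \ref{lem:embed}. {\it Other queries may precede or follow it.} The maps $\GG$ and $\HH_\ell$ refer to the whole procedure.

Each version of $\bu_\ell$ has a label $r_\ell$, and each vector $\bb$ formed in \eqref{eq:b} has a label $e$. By monotonicity of $\phi$ and $\psi$, the labels at each node are nonincreasing. They tend to zero as the phase index grows, because the largest limit of the $r$-labels satisfies $r\le\Psi(r)$.

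\begin{lemm}\label{lem:se}
Every message satisfies $\by_\ell\approx(\nu/m)\bM+\GG_\ell\bu_\ell$. If $\bu_\ell$ has label $r$ and $\bu_\ell'$ is the same or a later version, then
\begin{equation}\label{eq:uu}
m\ip{\bu_\ell}{\bu_\ell'}=\tau^2-r+o_p(1).
\end{equation}
If $\bb$ has label $e$ and $\bb'$ is the same vector or is formed later at the same node, then
\begin{equation}\label{eq:bb}
\ip{\bb}{\bb'}=\sigma^2-e+o_p(1).
\end{equation}
\end{lemm}

\begin{proof}
We use induction over the steps. Initially, \eqref{eq:uu} holds because $\psi(\sigma^2)=\delta\var U$. The claim on $\by_\ell$ follows from \eqref{eq:embed}, since $\HH_\ell\T\one\approx0$ by \eqref{eq:stein}.

Suppose that node $\ell$ now forms $\bb'$, and let $\bb$ be this vector or an earlier one. By induction, the sums of messages used for them are, up to $o_p(1)$, equal to $\nu\bM+\GG\bu$ and $\nu\bM+\GG\bu'$. Each block of $\bu'$ is at least as recent as that of $\bu$. So \eqref{eq:uu} gives
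\[
\|\bu\|^2\to\tau^2-\bar r,\qquad\ip{\bu}{\bu'}\to\tau^2-\bar r,\qquad\|\bu'\|^2\to\tau^2-\bar r'
\]
in probability. These are the covariances of a Brownian motion at two times before $\tau^2$. Regard $\tau G$ as its value at time $\tau^2$. By Lemma \ref{lem:unif}(a) and the definition of $\eta_r$, the coordinates of $\bb$ and $\bb'$ then behave as two nested conditional expectations of $B$, both given $M$. The tower property gives \eqref{eq:bb} and $\ip{\bM}{\bb'}\to\alpha$. The expected derivative in \eqref{eq:stein} is $\E\eta'(X)=c$. Hence, for the current $\bu_\ell$, \eqref{eq:embed} yields
\[
\bZ_\ell\bb'-c\bu_\ell\approx\alpha\one+\HH_\ell\bb'
\]
whenever this product is computed.

Now repeat the argument on the other side. By \eqref{eq:bb}, the successive vectors $\HH_\ell\bb$ have Brownian covariances. So the versions of $\bu_\ell$, including the constant initial one, behave as nested conditional expectations of $U$. For the new version this gives \eqref{eq:uu} and $\ip{\one}{\bu_\ell}\to\nu/m$. Also $\HH_\ell\T\bu_\ell\approx-(a/m)\bb'$ by \eqref{eq:stein}. Substituting in \eqref{eq:embed} proves the claim on the new message.
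\end{proof}

Put $W=V+cU$ and $F^*=\delta\E L_h(W)+\E P(B)$. Run the algorithm through phase $R$. Let $\widetilde\bb$ be the last vector formed at a chosen node, rescaled to norm $\sigma$. Let $\widetilde\bu_k$ be the last version of $\bu_k$, rescaled to norm $\tau/\sqrt m$. Finally, append $\widetilde\bb$ as a right query at every node.

\begin{lemm}\label{lem:proxy}
For every $\epsilon>0$ and all sufficiently large $R$, with high probability $F(\widetilde\bb)\le F^*+\epsilon$ and
\begin{equation}\label{eq:proxy}
\|\widetilde\bb-\eta(\nu\bM+\GG\widetilde\bu)\|\le\epsilon,\qquad
\|\widetilde\bu_k-g(\alpha\one+\HH_k\widetilde\bb)\|\le\epsilon\quad\text{for all }k .
\end{equation}
\end{lemm}

\begin{proof}
All labels used in phase $R$ tend to zero with $R$. By Lemma \ref{lem:se}, both rescalings are then negligible, and every version of $\bu_k$ used in that phase is close to $\widetilde\bu_k$. Also $\sup|\eta_r-\eta|\le C\sqrt r$ and $\sup|g_e-g|\le C\sqrt e$. Hence every $\bb$ formed in phase $R$, at any node, is close to $\eta(\nu\bM+\GG\widetilde\bu)$, and so to $\widetilde\bb$. Since $\bu_k\approx g_e(\alpha\one+\HH_k\bb)$ for one such $\bb$, \eqref{eq:proxy} follows.

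Put $\bv_k=\alpha\one+\HH_k\widetilde\bb$. By \eqref{eq:embed}, \eqref{eq:stein} and \eqref{eq:proxy}, $\|\bZ_k\widetilde\bb-\bv_k-cg(\bv_k)\|\le C\epsilon+o_p(1)$. Lemma \ref{lem:unif}(a) now gives $F(\widetilde\bb)\le F^*+C\epsilon+o_p(1)$. Decreasing $\epsilon$ completes the proof.
\end{proof}

The objective need not be strongly convex. We show instead that its near-minimizers all have nearly the same norm, which forces them to be close together.

\begin{lemm}\label{lem:stable}
For each $\epsilon\in(0,1/2]$ there is $\omega(\epsilon)>0$ such that, with high probability, the set $\{F\le F^*+\omega(\epsilon)\}$ is nonempty and has diameter at most $4\sigma\sqrt\epsilon$. If $h=0$, one can take $\omega(\epsilon)=c_0\epsilon^2$.
\end{lemm}

\begin{proof}
We use Gordon's inequality \citep[Theorem 3]{toh}. For compact sets of vectors $\bb$ and $\bu$, a continuous function $f$, and independent standard Gaussian $\mathbf N,\bg,\bh$, it states that for every $z$,
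\[
\Pr\Big[\min_\bb\max_\bu\{\bu\T\mathbf N\bb+f(\bb,\bu)\}<z\Big]\le
2\Pr\Big[\min_\bb\max_\bu\{|\bu|_2\bg\T\bb+|\bb|_2\bh\T\bu+f(\bb,\bu)\}\le z\Big].
\]
By convex duality, $L_h(w)=\max_{0\le u\le1}\{L^\circ(u)-uw\}$ for a concave continuous function $L^\circ$ on $[0,1]$. Fix $\varrho\in[1/2,3/2]$. To bound $F$ from below on the sphere $\|\bb\|=\varrho\sigma$, it thus suffices to bound $\max_{\bu\in[0,1]^N}\Phi(\bb,\bu)$ there, where
\[
\Phi(\bb,\bu)=-\|\bu\|\ip{\bg}{\bb}-\|\bb\|\ip{\bh}{\bu}-\ip{\one}{\bu}\ip{\bM}{\bb}+\frac1p\sum_iL^\circ(u_i)+\frac1p\sum_jP(b_j).
\]
Put $\bx=\nu\bM+\tau\bg$, $\bb^0=\eta(\bx)$, $\bv=\alpha\one+\sigma\bh$, $\bu^0=g(\bv)$ and $\bw=\bv+c\bu^0$. The relations below hold up to $o_p(1)$ terms that are uniform on the sphere.

By \eqref{eq:fixed} and the law of large numbers, $\ip{\bg}{\bb^0}=c\tau$, $\ip{\bh}{\bu^0}=-a\sigma$ and $\Phi(\bb^0,\bu^0)=F^*$. Since $x_j-ab_j^0\in\partial P(b_j^0)$,
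\begin{equation}\label{eq:g1}
\Phi(\bb,\bu^0)\ge F^*+a(\varrho\sigma^2-\ip{\bb}{\bb^0})=F^*+\frac{a}{2\varrho}\|\bb-\varrho\bb^0\|^2 .
\end{equation}
Choose $u_i^1\in-\partial L_h(\varrho w_i)$, and let $\bu^\zeta=(1-\zeta)\bu^0+\zeta\bu^1$ for $\zeta\in[0,1]$. The part of $\Phi(\varrho\bb^0,\bu)$ that depends on $\bu$ is
\[
-\varrho\{c\tau\|\bu\|+\ip{\bv}{\bu}\}+p^{-1}\textstyle\sum_iL^\circ(u_i).
\]
Use the concavity of $L^\circ$ and the bound $\tau\|\bu\|\le\ip{\bu^0}{\bu}+\|\bu-\bu^0\|^2/2$, which is an equality at $\bu^0$. They give $\Phi(\varrho\bb^0,\bu^\zeta)-\Phi(\varrho\bb^0,\bu^0)\ge\zeta\Delta(\varrho)-C\zeta^2$, where
\[
\Delta(\varrho)=\delta\,\E\{L_h(\varrho W)-L_h(W)+(\varrho-1)UW\}.
\]
Replacing $\varrho\bb^0$ by $\bb$ changes this difference by at most $C\zeta\|\bb-\varrho\bb^0\|$. Together with \eqref{eq:g1}, this gives $\Phi(\bb,\bu^\zeta)\ge F^*+\zeta\Delta(\varrho)-C\zeta^2$. Optimizing over $\zeta$, we conclude that
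\begin{equation}\label{eq:g2}
\min_{\|\bb\|=\varrho\sigma}F(\bb)\ge F^*+c_0\Delta(\varrho)^2-o_p(1).
\end{equation}

The integrand of $\Delta(\varrho)$ is nonnegative, and it vanishes only if $L_h$ is affine between $W$ and $\varrho W$. The variable $W$ has full support, and $L_h$ is not affine on $(0,\infty)$. So $\Delta(\varrho)>0$ for $\varrho\ne1$. If $h=0$, then $W=1$ and $0<U<1$ on the event $1-c<V<1$. The integrand there is at least $|\varrho-1|\min(U,1-U)$, so $\Delta(\varrho)\ge c_0|\varrho-1|$.

Let $\omega(\epsilon)$ be at most half of the smaller of the two gaps in \eqref{eq:g2} at $\varrho=1\pm\epsilon$. With high probability, the convex set $\{F\le F^*+\omega(\epsilon)\}$ avoids both spheres. By Lemma \ref{lem:proxy} it contains a point of norm $\sigma$, so it lies between them. For two of its points, whose midpoint also belongs to it, the parallelogram law gives
\[
\|\bb-\bb'\|^2\le4\sigma^2\{(1+\epsilon)^2-(1-\epsilon)^2\}=16\sigma^2\epsilon .\qedhere
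\]
\end{proof}

Lemmas \ref{lem:proxy} and \ref{lem:stable} imply that, for every $\epsilon>0$ and all sufficiently large $R$,
\begin{equation}\label{eq:close}
\|\widetilde\bb-\widehat\bb\|\le\epsilon\quad\text{with high probability.}
\end{equation}

\section{Proof of Theorem \ref{thm:main}}

{\it Part (i).} Fix $t$ and $\epsilon>0$. Treat the initial sums as a first left query at each node. By adding queries, we may assume that every phase at every node consists of $Q$ steps, each a right query followed by a left query. Run the given method through phase $t$. Then run Algorithm 1 from its beginning, on the same data, long enough that \eqref{eq:proxy} and \eqref{eq:close} hold with high probability. Apply Lemma \ref{lem:embed} to the combined procedure.

Consider any moment in a phase $s\le t$ of the given method. Call an innovation {\it available} to node $\ell$ if it belongs to an initial query, to an earlier query of node $\ell$, or to a query of a node $k\ne\ell$ in a phase at most $s-d_{k\ell}$. The set of available innovations is deterministic. By Lemma \ref{lem:embed}(ii), induction and the triangle inequality for $d$, all that node $\ell$ knows is a function of the seed and the available innovations. These are independent of the remaining innovations.

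For node $k$, define
\[
\rho_k=m\dist^2(\widetilde\bu_k,\ \text{span of its left queries so far}).
\]
Let $\rho_k(s)$ be the value at the end of phase $s$. For $s<0$, let it be the value after the initial query. We apply Lemma \ref{lem:unif}(c) a total of $o(p)$ times, so all applications hold together with high probability.

First apply it to $\bH_k$, with $J$ empty and $\mathcal S$ spanned by $\one$. By \eqref{eq:proxy},
\begin{equation}\label{eq:start}
\rho_k(s)\ge\psi(\sigma^2)-C\epsilon\qquad(s<0).
\end{equation}

Next consider one step of node $\ell$ in phase $s$, starting from the value $\rho_\ell$. Let $\mathcal S$ be the span of its right queries, including the new one. Let $J$ index the available columns of $\bG$, and let $\xi$ be the coefficient vector of $\widetilde\bu$. Then $|\xi|_2=\tau$ and
\[
|\xi_{J^c}|_2^2=\bar\rho:=\frac1m\Big\{\rho_\ell+\sum_{k\ne\ell}\rho_k(s-d_{k\ell})\Big\}.
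\]
Lemma \ref{lem:unif}(c) and \eqref{eq:proxy} give
\begin{equation}\label{eq:primal}
\dist^2(\widetilde\bb,\mathcal S)\ge\phi(\bar\rho)-C\epsilon .
\end{equation}
The node now sees the answer and chooses a left query. Apply Lemma \ref{lem:unif}(c) to $\bH_\ell$, with $J$ indexing its right queries so far and with the span of its left queries as the subspace. The coefficient vector of $\widetilde\bb$ has norm $\sigma$, and its part outside $J$ has squared norm $\dist^2(\widetilde\bb,\mathcal S)$. The new value of $\rho_\ell$ therefore satisfies
\begin{equation}\label{eq:dual}
\rho_\ell^{\rm new}\ge\psi\{\dist^2(\widetilde\bb,\mathcal S)\}-C\epsilon\ge\Psi(\bar\rho)-C_1\epsilon ,
\end{equation}
where we take $C_1$ at least as large as the constant in \eqref{eq:start}.

The number of steps may diverge, so we must check that these errors do not accumulate. Suppose that $\rho_k(s')\ge r_k(s')-D$ for all $k$ and all $s'<s$. Since $r_\ell$ is nonincreasing, the deficit $x=\{r_\ell(s)-\rho_\ell\}_+$ is at most $D$ at the start of phase $s$. The function $\Psi$ is increasing and $1$-Lipschitz, so \eqref{eq:rec} and \eqref{eq:dual} give
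\[
x^{\rm new}\le x/m+(1-1/m)D+C_1\epsilon .
\]
As $m\ge2$, the bound $x\le D+2C_1\epsilon$ is preserved at every step. Starting from \eqref{eq:start}, we obtain $\rho_k(s)\ge r_k(s)-(2t+3)C_1\epsilon$ for all $k$ and all $s\le t$.

Finally, apply the argument for \eqref{eq:primal} at the end of phase $t$, with $\mathcal S$ spanned by the reported estimate. It gives
\[
\|\sqrt p\bbeta_t^{(\ell)}-\widetilde\bb\|^2\ge e_\ell(t)-C(t+1)\epsilon .
\]
Since $\epsilon$ is arbitrary, \eqref{eq:close} proves (i).

\medskip\noindent{\it Part (ii).} Fix $I$. Let $\bb_t$ be the last vector formed by node $\ell$ in phase $t$, and let $e^I_\ell(t)$ be its label. By \eqref{eq:bb}, $\|\bb_t-\bb_R\|^2=e_\ell^I(t)-e_\ell^I(R)+o_p(1)$ for $R\ge t$. Letting $R$ grow and using \eqref{eq:close} gives
\[
\|\bb_t-\widehat\bb\|^2=e_\ell^I(t)+o_p(1).
\]
Within a phase, the label $r_\ell$ undergoes $I$ iterations of the contraction that defines \eqref{eq:rec}. By induction on $t$, $e_\ell^I(t)\to e_\ell(t)$ as $I\to\infty$. A diagonal argument over $I$ and $t$ proves (ii). \qed

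\section{Proofs of Theorems \ref{thm:linear} and \ref{thm:sub} and Corollary \ref{cor:h}}

We use a comparison principle. Suppose that $\widetilde r_\ell(t)\ge\Psi\{m^{-1}\sum_k\widetilde r_k(t-d_{k\ell})\}$ for all $\ell$ and all $t\ge t_1\ge0$. Suppose also that $\widetilde r\ge r$ at the $\max_{k,\ell}d_{k\ell}$ times preceding $t_1$. Then $\widetilde r\ge r$ at all later times. This follows by induction, because $x\mapsto x-\Psi(x/m+s)$ is strictly increasing. The principle also holds with all inequalities reversed, and with $\Psi$ replaced by a linear map of slope in $(0,1]$.

\begin{proof}[Proof of Theorem \ref{thm:linear}]
The left side of \eqref{eq:gamma} is continuous and strictly decreasing in $\gamma\in(0,1]$, from infinity to $m$. Since $\theta<1$, there is a unique root. Let $(w_\ell)$ be the positive Perron eigenvector. Then $w_\ell\gamma^{2t}$ solves the recursion with $\Psi(r)$ replaced by $\theta r$. As $\Psi(r)\le\theta r$, comparison gives $r_\ell(t)\le C\gamma^{2t}$.

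For $0<\theta_1<\theta$, we have $\Psi(r)\ge\theta_1r$ near zero. Since $r_\ell(t)$ is positive and tends to zero, comparison gives $r_\ell(t)\ge c_0\gamma_1^{2t}$, where $\gamma_1$ solves \eqref{eq:gamma} with $\theta_1$ in place of $\theta$. Let $\theta_1\uparrow\theta$, and note that $e_\ell(t)/r_\ell(t)\to1/\psi'(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Writing a variance in terms of two independent copies gives
\[
\phi(r)=\tfrac12\E\{\eta(S+D/2)-\eta(S-D/2)\}^2,
\]
where $D\sim\mathcal N(0,2r)$ and $S=\nu M+(\tau^2-r/2)^{1/2}G$ are independent. The density of $S$ is uniformly Lipschitz, and it differs from $f_X$ by $O(r)$, both uniformly and in $L^1$.

At each of $\pm\lambda$, the slope of $\eta$ changes between $0$ and $1/a$. For $0<z<2\lambda$, the function
\[
s\mapsto\{\eta(s+z/2)-\eta(s-z/2)\}^2-z^2\eta'(s)^2
\]
vanishes unless $s$ is within $z/2$ of a kink. Around each kink its integral is $(z^3/3-z^3/2)/a^2=-z^3/(6a^2)$. The event $|D|\ge2\lambda$ contributes an exponentially small amount, and $\E|D|^3=8r^{3/2}/\sqrt\pi$. Hence
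\[
\phi(r)=\frac car-\frac{2\{f_X(\lambda)+f_X(-\lambda)\}}{3\sqrt\pi a^2}r^{3/2}+O(r^2).
\]
The function $g$ has kinks at $1-c$ and $1$, where its slope changes between $0$ and $-1/c$. The same calculation gives
\[
\psi(e)=\frac ace-\frac{2\delta\{f_V(1)+f_V(1-c)\}}{3\sqrt\pi c^2}e^{3/2}+O(e^2).
\]
Thus $\Psi(r)=r-A r^{3/2}+O(r^2)$, with $A=2\Theta(c/a)^{1/2}/(3\sqrt\pi)$.

Let $\bar d_\ell=m^{-1}\sum_kd_{k\ell}$. For $x>0$ and a shift $t_0$, put $T=t+t_0$ and $\widetilde r_\ell(t)=x^2(T-\bar d_\ell)^{-2}$. Expanding in $1/T$ gives
\[
\frac1m\sum_k\widetilde r_k(t-d_{k\ell})=\frac{x^2}{T^2}\Big\{1+\frac{2(\bar d_\ell+\bar d)}{T}\Big\}+O(T^{-4}),
\]
and therefore
\[
\Psi\Big\{\frac1m\sum_k\widetilde r_k(t-d_{k\ell})\Big\}-\widetilde r_\ell(t)=\frac{x^2(2\bar d-Ax)}{T^3}+O(T^{-4}).
\]
If $x>2\bar d/A$, this is negative for all $T$ beyond some $T_0$. Since $r_\ell(t)\to0$, we can take $t_1$ large and $t_0=T_0-t_1$ so that the comparison principle applies. It gives $\limsup t^2r_\ell(t)\le x^2$. If $x<2\bar d/A$, the expression is positive for large $T$. Taking $t_1=0$ and $t_0$ large gives $\liminf t^2r_\ell(t)\ge x^2$. So $t\,r_\ell(t)^{1/2}\to2\bar d/A$. Since $e_\ell(t)/r_\ell(t)\to c/a$, the stated limit follows.

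For the objective, take $\epsilon=e_\ell(t)/(32\sigma^2)$ in Lemma \ref{lem:stable}. By Theorem \ref{thm:main}(i), with high probability $\sqrt p\bbeta_t^{(\ell)}$ lies outside the sublevel set in that lemma. Its objective value thus exceeds $F^*+c_0e_\ell(t)^2$. Lemma \ref{lem:proxy} gives $\min F\le F^*+o_p(1)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:h}]
Let $h,\lambda_0\le1/2$, so that $U=1$ whenever $W<1/2$. We first show that $a,c,\sigma,\tau$ are bounded away from zero and infinity. The proof of Lemma \ref{lem:fixed} gives $\sigma\le C$ and $W=\alpha+\sigma H+D$, with $\sqrt\delta\|D\|_{L^2}=\E(GB)\le\sigma$. Also $|\alpha|\le C\sigma$, $\tau\le\sqrt\delta$ and $0\le\nu\le\sqrt\delta\tau$.

Suppose that $\tau\to0$ along a sequence of parameters. Then $\Pr(B\ne0)\to0$, so $\E(GB)$ and $\alpha$ are $o(\sigma)$ by the Cauchy--Schwarz inequality. Hence $\Pr(W<0)\to1/2$, which contradicts $\delta\E U^2=\tau^2\to0$. So $\tau\asymp1$, and \eqref{eq:fixed} gives $\sigma\asymp c\asymp1/(a+\lambda_0)$.

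Suppose next that $\sigma\to0$. Then $W\to0$ and $U\to1$ in probability. So $a\sigma=-\delta\E(HU)\to0$, which contradicts $(a+\lambda_0)\sigma\asymp1$. Thus $\sigma\asymp c\asymp1$ and $a\le C$. Finally, $g$ falls from $1$ to $0$ within $[-c,2]$, where $f_V$ is bounded below. Hence $a\ge c_0$ and $\E\kappa=ac/\delta\asymp1$.

For $h>0$, the substitution $v=w+cL_h'(w)$ gives
\[
\E\{\kappa(1-\kappa)\}=\int_{1-h}^{1+h}\frac{cK\{(w-1)/h\}}{h+cK\{(w-1)/h\}}\,f_V\{w+cL_h'(w)\}\,dw\asymp h .
\]
For $h=0$ the left side is zero. By \eqref{eq:theta}, $1-\theta\asymp h+\lambda_0$. At $\gamma=1$, the eigenvalue in \eqref{eq:gamma} is simple, with a constant eigenvector, and its derivative is $-2m\bar d$. So $1-\gamma\sim(1-\theta)/(2\bar d)$ as $\theta\to1$.
\end{proof}

\end{document}
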